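# EXACT CALIBRATION OF DUPIRE'S EQUATION UNDER BILATERAL VOLATILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which call prices are generated by a measurable local volatility lying between two positive constants, the constants not being prescribed. Prices for all strikes at one maturity are of this kind if and only if the state price measure satisfies three explicit conditions: one-sided doubling, tails of Gaussian order, and strictly subquadratic growth of its logarithmic decay across scales. No density is assumed. The constants in these conditions and the volatility bounds control each other, and the proof constructs a calibrating volatility. Finitely many maturities can be matched together if and only if each satisfies the conditions and the implied total variances increase by a margin that is uniform in the strike. For a strictly convex smile that has to be matched only on a compact interval of positive strikes, the criterion reduces to doubling. On the whole half-line the growth condition cannot be dropped, even for analytic densities with two-sided Gaussian bounds.

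*2020 Mathematics Subject Classification.* 35R30, 35K10, 60G44, 91G20.

*Key words and phrases.* Dupire equation, calibration, box constraints, reachable set, doubling measure.

## 1. INTRODUCTION

A European call with strike $E$ and maturity $t$ pays $(S_t-E)^+$, where $S$ is the price of the underlying asset. After discounting and a change of units we may take the interest rate to be zero and $S_0=1$. In a local volatility model $dS_t=\sigma(t,S_t)S_t\,dW_t$, and the call price $V(t,E)$ solves Dupire's equation [10]

$$V_t=\tfrac12\sigma^2(t,E)E^2V_{EE},\qquad t>0,\ E>0,\tag{1.1a}$$
$$V(0,E)=(1-E)^+,\qquad V(t,0)=1,\qquad V(t,\infty)=0.\tag{1.1b}$$

To calibrate the model is to find a $\sigma$ that reproduces observed prices. Much of the theory of this inverse problem, see e.g. [2, 9, 12], works under the bilateral constraint

$$0<\sigma_{\min}\le\sigma\le\sigma_{\max}<\infty.\tag{1.2}$$

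Düring, Jüngel and Volkwein [11] fit a time-dependent volatility to the prices of one maturity on a truncated strike interval. They enforce pointwise bounds by an active set strategy, and they obtain a second-order sufficient condition when the residual is small. Convergence results for Tikhonov regularization [9, 12] assume that the exact data come from a volatility satisfying (1.2). Both leave a basic question open: which prices does such a volatility generate?

Earlier work bears on this question in three ways. First, without (1.2), very general marginals can be matched by diffusions, generalized diffusions or time-changed diffusions [7, 13, 18, 19]. Second, for prescribed bounds, convex duality gives a criterion [3, 22], but it involves the value of a stochastic control problem for every test function. An upper bound alone leads to Skorokhod embeddings in bounded time, for which [1] gives necessary conditions and, separately, sufficient ones. Third, (1.2) is known to force the marginals to be locally doubling (Safonov and Yuan [20]), although they may be singular (Fabes and Kenig [15]). To our knowledge, no explicit condition was known to be both necessary and sufficient under (1.2).

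We give such a condition for prices at all strikes. It concerns one quantity, the share $e^{-N(x,r)}$ of the state price mass of a log-strike interval $[x,x+2r]$ that lies in its outer half. Theorem 2.4 states that one maturity can be matched by a measurable volatility satisfying (1.2), for some pair of bounds, exactly when on both wings

- $N$ is bounded away from zero;
- $N$ grows with $r$ at most like a power $r^p$ with $p<2$, up to $r$ of order $1+|x|$;
- $N$ is of order $1+x^2$ at that largest scale.

Theorem 2.6 treats finitely many maturities. Corollary 5.1 is a converse to the local doubling theorem in one dimension, comparable to the extension theorem of Beurling and Ahlfors [5]. The estimates for one maturity are quantitative, but we do not determine the best bounds in (1.2) for given prices.

The construction runs backwards from the maturity. At a time $r^2$ before maturity, there are strikes near which the target measure is roughly flat at scale $r$, and strikes near which it decays quickly. For the first kind we use a maximum of lowered tangents, a variant of the construction of Chacon and Walsh [8]. For the second kind we use a smoothed Hopf–Lax formula. The condition $p<2$ is what keeps the latter convex there.

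In Section 2 we formulate the problem, state the main theorems and derive the necessary conditions. Section 3 contains the construction. Several maturities are treated in Section 4, and Section 5 presents applications and examples.

## 2. THE CALIBRATION PROBLEM

In this section we put Dupire's equation into a symmetric form, state the characterization and prove its necessity. We write $f\asymp g$ if $cg\le f\le Cg$ with positive constants $c,C$.

**2.1. Formulation of the problem.** A *smile* is a function $V(E)=\int(e^x-E)^+\,\nu(dx)$, where $\nu$ is a probability measure on $\mathbb R$ with $\int e^x\,d\nu=1$. Equivalently, $V$ is convex, $V(E)=1-E+o(E)$ as $E\to0$, and $V(\infty)=0$. We set

$$\mu=e^{x/2}\nu,\qquad u(x)=e^{-x/2}V(e^x)+\sinh\frac x2=\int\sinh\frac{|x-\xi|}2\,\mu(d\xi),$$

and call $u$ a smile as well. With $\mathcal L=\partial_x^2-\frac14$ we have

$$\mathcal Lu=\mu,\qquad \int e^{\pm x/2}\,d\mu=1,\qquad \mu(\mathbb R)\le1 .$$

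The class of smiles is invariant under $x\mapsto-x$. The pay-off $(1-E)^+$ corresponds to $u_0(x)=\sinh(|x|/2)$, and (1.1a) becomes $u_t=\frac12\sigma^2\mathcal Lu$. Convexity of $V$ means $\mathcal Lu\ge0$. Hence any continuous function with this property that lies between $u_0$ and a smile is itself a smile.

The *implied total variance* $w(x)$ is defined by the Black–Scholes formula, which in these variables reads

$$u(x)-u_0(x)=\int_0^{w(x)}(8\pi s)^{-1/2}e^{-x^2/(2s)-s/8}\,ds.\tag{2.1}$$

**Definition 2.1.** An *admissible model* is a process with $dS_t=\sigma_tS_t\,dW_t$ and $S_0=1$, where $\sigma_t$ is progressively measurable and satisfies (1.2) for some constants. It is a *local volatility model* if $\sigma_t=\sigma(t,S_t)$ for a Borel function $\sigma$ satisfying (1.2). It *attains* $V$ at time $T$ if $\mathbb E(S_T-E)^+=V(E)$ for all $E>0$.

For every Borel $\sigma$ satisfying (1.2) the local volatility model exists and is unique in law [21, Section 7.3]. This is the sense in which we understand (1.1).

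**Definition 2.2.** A continuous function $u$ on $[t_0,t_1]\times\mathbb R$ is an *admissible surface* if every $u(t,\cdot)$ is a smile and, on $(t_0,t_1)\times\mathbb R$, the distributions $u_t$ and $\mathcal Lu$ are locally bounded functions with $u_t\asymp\mathcal Lu$ a.e.

**Lemma 2.3.** *Let $0=T_0<\dots<T_M$. If $u$ is admissible on each $[T_{i-1},T_i]$ and $u(0,\cdot)=u_0$, then an admissible local volatility model attains $u(t,\cdot)$ at every time $t\le T_M$.*

*Proof.* Write $u_t=q\mathcal Lu$ with a Borel function $q\asymp1$. Applying $\mathcal L$, we see that the weakly continuous family of probability measures $\nu_t=e^{-x/2}\mathcal Lu(t,\cdot)$ solves $\partial_t\nu=(q\nu)_{xx}+(q\nu)_x$. By continuity this holds across the times $T_i$. The superposition principle [16, Theorem 2.6] states that such a solution of a Fokker–Planck equation with bounded Borel coefficients is the marginal flow of a solution of the corresponding martingale problem. We obtain a weak solution of $dX=-q\,dt+\sqrt{2q}\,dW$ with marginals $\nu_t$, and we take $S=e^X$. $\square$

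**2.2. Characterization of attainable prices.** Suppose that $\mu$ charges every open interval. For $x\ge-1$ and $r>0$ let

$$N_+(x,r)=\log\frac{\mu([x,x+2r])}{\mu([x+r,x+2r])},$$

and let $N_-$ be the same function for the image of $\mu$ under $x\mapsto-x$.

**Theorem 2.4.** *For a smile $V$ and $T>0$ the following are equivalent.*

(i) *An admissible local volatility model attains $V$ at time $T$.*

(ii) *An admissible model attains $V$ at time $T$.*

(iii) *The measure $\mu$ charges every open interval, and there are $L\ge1$ and $p\in[1,2)$ such that, for both signs and all $x\ge-1$,*

$$N_\pm(x,r)\ge 1/L\qquad\text{for } r>0,\tag{A}$$
$$N_\pm(x,R)\le L\,(R/r)^p\,N_\pm(x,r)\qquad\text{for }0<r\le R\le x+2,\tag{B}$$
$$(x+2)^2/L\le N_\pm(x,x+2)\le L(x+2)^2 .\tag{C}$$

*Given (ii), $L$ and $p$ can be chosen depending only on $\sigma_{\min},\sigma_{\max},T$. Given (iii), the bounds in (i) can be chosen depending only on $L,p,T$.*

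**Remark 2.5.** The equivalence of (i) and (ii) also follows from Gyöngy's theorem [17]. The new content is (iii). In the Black–Scholes model $N_\pm(x,r)\asymp1+r(x+r)$ for $x\ge0$, and one can take $p=1$.

Condition (iii) is preserved, with the same $p$, if $\mu$ is multiplied by a measurable function $\asymp1$. Indeed, $N_\pm=\log(1+\varrho)$ for a ratio $\varrho$ of two masses, and $\log(1+K\varrho)\le K\log(1+\varrho)$ for $K\ge1$.

**Theorem 2.6.** *Let $0<T_1<\dots<T_M$, and let $V_1,\dots,V_M$ be smiles with implied total variances $w_1,\dots,w_M$. Some admissible local volatility model attains $V_i$ at $T_i$ for all $i$ if and only if every $V_i$ satisfies (iii) and*

$$\inf_{x\in\mathbb R}\big(w_{i+1}(x)-w_i(x)\big)>0\qquad\text{for }1\le i<M.\tag{2.2}$$

**2.3. Necessary conditions.** Consider an admissible model and put $X=\log S$. Let $\mathbb Q$ be the measure whose density is the stochastic exponential of $\frac12\int\sigma\,dW$. Under $\mathbb Q$, $X$ is a continuous martingale with $\sigma_{\min}^2\le d\langle X\rangle/dt\le\sigma_{\max}^2$. The measure $\mu_t$ of the smile at time $t$ satisfies

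$$\mu_t(I)=\mathbb E_{\mathbb Q}\Big[e^{-\frac18\int_0^t\sigma_s^2ds};\ X_t\in I\Big]\asymp\mathbb Q(X_t\in I).\tag{2.3}$$

We may work on path space. There, conditioning at a stopping time produces again the law of a martingale with the same bounds. The following estimates are standard.

**Lemma 2.7.** *There is $\alpha\ge1$, depending only on $\sigma_{\min},\sigma_{\max}$, such that for every stopping time $\varsigma$, on $\{\varsigma<t\}$ and with $s=t-\varsigma$,*

$$\mathbb Q(|X_t-X_\varsigma|\ge d\mid\mathcal F_\varsigma)\le2e^{-d^2/(\alpha s)},\tag{2.4}$$
$$\mathbb Q(|X_t-y|\le r\mid\mathcal F_\varsigma)\ge(1+s/r^2)^{-\alpha}e^{-\alpha|X_\varsigma-y|^2/s}.\tag{2.5}$$

*Here $d>0$ and $y$ may be $\mathcal F_\varsigma$-measurable.*

*Proof.* We may take $\varsigma=0$. Then (2.4) is the exponential martingale inequality.

For (2.5) let first $X_0=y=0$. Put $\theta=r^2+t-t'$, $g=(1-z^2/\theta)^+$ and $\psi(t',z)=\theta^{-a}g^3$. Then

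$$\psi_{t'}+\tfrac12\sigma^2\psi_{zz}=\theta^{-a-1}g\,\big[ag^2-3g(1-g)+12\sigma^2(1-g)-3\sigma^2g\big],$$

which is nonnegative for large $a$. So $\psi(t',X_{t'})$ is a submartingale, and $\mathbb Q(|X_t|\le r)\ge(1+t/r^2)^{-a}$.

In general, give $X$ the constant drift $(y-X_0)/t$ by Girsanov's theorem. The density has second moment at most $\exp(|y-X_0|^2/(\sigma_{\min}^2t))$. The first case and the Cauchy–Schwarz inequality give (2.5). $\square$

The second estimate in the next lemma is a form of the doubling theorem of Safonov and Yuan [20], and the selection of a good radius is borrowed from that circle of ideas. We include a proof for martingales.

**Lemma 2.8.** *Let $X_0$ be an arbitrary constant and $A_r=\{|X_T-y|\le r\}$. With $C$ depending only on $\alpha$,*

$$\mathbb Q\big(A_r,\ |X_{T-s}-y|>2r\big)\le Ce^{-r^2/(\alpha s)}\,\mathbb Q(A_{3r})\quad\text{for }0<s\le\min\{T,r^2\},\tag{2.6}$$
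$$\mathbb Q(A_{3r})\le Ce^{\alpha|X_0-y|^2/T}\,\mathbb Q(A_r).\tag{2.7}$$

*Proof.* Let $\varsigma$ be the first time after $T-s$ at which $|X-y|=2r$. The event in (2.6) implies $\varsigma<T$. On $\{\varsigma<T\}$, the conditional probability of $A_r$ is at most $2e^{-r^2/(\alpha s)}$, while that of $A_{3r}$ is at least $2^{-\alpha}$. This proves (2.6).

Let $\rho\ge r$ maximize $\rho^{-2\alpha}\mathbb Q(A_\rho)$. Then

$$\mathbb Q(A_{3\rho})\le9^\alpha\mathbb Q(A_\rho),\qquad \mathbb Q(A_{3r})\le(3r/\rho)^{2\alpha}\mathbb Q(A_\rho).$$

Put $s=\delta\rho^2$ with $\delta=\delta(\alpha)\le1$ small. If $s\le T$, then (2.6) gives $\mathbb Q(|X_{T-s}-y|\le2\rho)\ge\frac12\mathbb Q(A_\rho)$, and (2.5) yields $\mathbb Q(A_r)\ge c(r/\rho)^{2\alpha}\mathbb Q(A_\rho)$. If $s>T$, then (2.5) gives $\mathbb Q(A_r)\ge c(r/\rho)^{2\alpha}e^{-\alpha|X_0-y|^2/T}$ directly. In both cases (2.7) follows. $\square$

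**Proposition 2.9.** *In Theorem 2.4, (ii) implies (iii).*

*Proof.* By (2.3), Remark 2.5 and symmetry, it suffices to treat $N=N_+$ for the $\mathbb Q$-law of $X_T$, with $X_0=0$. This law charges every open interval by (2.5), and it has no atoms by (2.7). Let $x\ge-1$.

*Conditions (A) and (C).* Put $y=x+r/2$. If $y\ge0$, every path ending in $[x+r,x+2r]$ hits $y$ before time $T$, and we apply (2.7) conditionally at the hitting time. If $-1\le y<0$, we apply (2.7) at time zero. Either way,

$$\mathbb Q(X_T\in[x+r,x+2r])\le C\,\mathbb Q(X_T\in[x,x+r]).$$

This is (A). By iteration, for some $\gamma>0$,

$$\mathbb Q(X_T\in[x,x+R])\le C(R/r)^\gamma\,\mathbb Q(X_T\in[x,x+r])\qquad(R\ge r).\tag{2.8}$$

If $r\ge2$, then $y\ge0$. Given that $y$ is hit before $T$, the inner half has probability at least $(1+T)^{-\alpha}$ and the outer half at most $2e^{-r^2/(4\alpha T)}$. Together with (A) this gives

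$$N(x,r)\ge c(1+r^2)\qquad(r>0),\tag{2.9}$$

which contains the lower bound in (C). The upper bound follows from (2.5).

*Condition (B).* Let $r\le R\le x+2$, and write $N=N(x,r)$. Put

$$y=x+\tfrac32r,\qquad A=\{|X_T-y|\le r/2\},\qquad m=\mathbb Q(A).$$

We follow the mass $m$ backwards in time. With $\varepsilon=1/(4\alpha(\alpha+1))$ and a small constant $\delta>0$, define

$$s_0=\delta r^2/N,\qquad s_j=\min\{T,(1+\varepsilon)^js_0\},\qquad G_j=\{|X_{T-s_j}-y|\le2^jr\}.$$

By (2.9) we may assume $s_0\le\min\{T,r^2/4\}$. By (2.8), $\mathbb Q(|X_T-y|\le3r/2)\le Ce^Nm$. Hence (2.6) gives, for small $\delta$,

$$\mathbb Q(A\setminus G_0)\le Ce^{N-N/(4\alpha\delta)}m\le m/4 .$$

Let $j\ge1$ and $D=|X_{T-s_j}-y|$. On $G_{j-1}\setminus G_j$ we have $D>2^jr$, and the path moves by at least $D/2$ in a time at most $\varepsilon s_j$. Using (2.4) and then (2.5),

$$\mathbb Q(G_{j-1}\setminus G_j)\le2e^{-4^jr^2/s_j}\,\mathbb E_{\mathbb Q}\,e^{-\alpha D^2/s_j}\le2e^{-2^jN/\delta}(1+2^j)^\alpha m .$$

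For small $\delta$ these terms sum to at most $m/4$. Thus $\mathbb Q(G_j)\ge m/2$ for all $j$.

Choose $j$ with $2^j\le R/r<2^{j+1}$. We claim that $s_j\ge c(1+\varepsilon)^js_0$. This is clear if $s_j<T$. Otherwise let $i\le j$ be the first index with $s_i=T$. Since $\mathbb Q(G_i)>0$ and $X_0=0$, we have $|y|\le2^ir$. Also $T=s_i\le4^ir^2$. So $2^jr\le|y|+2\le C2^ir$, that is, $j-i\le C$, and the claim follows.

On $G_j$ the point $X_{T-s_j}$ is within $3R$ of $x+\frac32R$, and $4s_j\le R^2$. By (2.5),

$$\mathbb Q(X_T\in[x+R,x+2R])\ge c\,m\,e^{-9\alpha R^2/s_j}.$$

By (2.8), $\mathbb Q(X_T\in[x,x+2R])\le C(R/r)^\gamma e^Nm$. Therefore

$$N(x,R)\le9\alpha R^2/s_j+N+C\log(2R/r)\le C(R/r)^pN,$$

where $p=2-\log_2(1+\varepsilon)\in[1,2)$. $\square$

## 3. THE CALIBRATION METHOD

In this section $u$ is a smile satisfying (iii), and we construct an admissible surface from $u_0$ to $u$. Section 3.1 collects consequences of (A)–(C). The two parts of the surface are built in Sections 3.2 and 3.3 and are combined in Section 3.4.

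Constants depend only on $L$ and $p$, unless a subscript indicates otherwise. Finitely many arguments require a largest scale $r_0\le1/16$ to be small. It is fixed in the last step of Section 3.4, and no earlier constant depends on it. We state most results for the right half-line, with $N=N_+$. Their mirror images hold as well.

**3.1. Preliminary estimates.** Condition (A) says that $\mu([x,x+2r])\le C\mu([x,x+r))$. Hence $\mu$ has no atoms, and for some $\gamma>0$

$$\mu([x,x+R])\le C(R/r)^\gamma\mu([x,x+r])\qquad(x\ge-1,\ R\ge r).\tag{3.1}$$

Let $m_r(y)=\mu([y,y+r])$ for $y\ge0$ and $m_r(y)=\mu([y-r,y])$ for $y<0$. For $|y|\le\frac12$ and $r\le\frac12$ the two expressions are comparable, by (3.1) and its mirror image. In particular the convention at $y=0$ is immaterial. Put

$$\phi_r(y)=-\log\Big(\frac1r\int_r^{2r}m_\rho(y)\,d\rho\Big).$$

By (3.1),

$$\phi_r\ge0,\qquad|\phi_r+\log m_r|\le C,\qquad|r\,\partial_r\phi_r|\le C.\tag{3.2}$$

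So changing $r$ by a bounded factor changes $\phi_r$ by a bounded amount.

**Lemma 3.1.** *For $y\ge0$ and $0<r\le\frac12$ we have*

$$\mu([y,\infty))\le Ce^{-cy^2},\qquad\phi_r(y)\le C(1+y^2)+\gamma\log(1/r),\tag{3.3a}$$
$$|\phi_r(y+\rho)-\phi_r(y)-N(y,\rho)|\le C\log(2\rho/r)\qquad(\rho\ge r),\tag{3.3b}$$
$$\phi_r(y-d)-\phi_r(y)\le C(1+d/r+d^2)\qquad(d\ge0),\tag{3.3c}$$
$$\phi_r(y+d)-\phi_r(y)\le C(d/\rho)^pN(y,\rho)+C(d/r+d^2)\qquad(d\ge\rho\ge r).\tag{3.3d}$$

*Proof.* Let $J_j=[2^j-2,2^{j+1}-2]$ for $j\ge0$. By (3.1), $N(2^j-2,2^j)=\log(\mu(J_j)/\mu(J_{j+1}))+O(1)$. So (C) gives

$$e^{-C4^j}\mu(J_0)\le\mu(J_j)\le Ce^{-c4^j}\mu(J_0).$$

The same holds on the left, and $\mu([0,1])\asymp\mu(J_0)$. Since $\int\cosh(x/2)\,d\mu=1$, we get $\mu(J_0)\asymp1$. The interval $[y,y+4(y+2)]$ contains $J_{j+1}$ if $y\in J_j$, so (3.3a) follows from (3.1).

Estimate (3.3b) is immediate from (3.1), and so is (3.3c) when $y-d\ge-\frac12$. When $d\le y+2$, (3.3d) follows from (3.3b) and (B). In the remaining cases we have $d\ge\frac12$ and $|y\mp d|\le2d$, and we use (3.3a) together with $\phi_r(y)\ge0$. $\square$

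Condition (B) passes bounds on $N$ to larger scales. The next lemma passes them to smaller scales.

**Lemma 3.2.** *Let $y\ge0$, $0<r\le(y+2)/3$, $\rho_i=2^{-i}r$ and $a_i=N(y-\rho_i,\rho_i)$. Then*

$$\sum_{i=j}^ka_i\le C_1(a_j+k-j+1)\qquad(0\le j\le k),\tag{3.4}$$

*and $N(y,\rho_i)\le C\,N(y-r,r)$ for all $i\ge0$.*

*Proof.* By (B),

$$a_i\le4L\,N(y-\rho_i,\rho_{i+1})=4L\log\frac{\mu([y-\rho_i,y])}{\mu([y-\rho_{i+1},y])}.$$

The sum telescopes. By (3.1), $\mu([y-\rho_{k+1},y])\ge c\,2^{-\gamma(k+1-j)}\mu([y,y+\rho_j])$, and (3.4) follows.

Fix an integer $l\ge2C_1^2$ and put $a_k^*=\max_{i\le k}a_i$. For $k\le l$, (3.4) gives $a_k\le C(a_0+1)$. For $k>l$, it gives an index $i\in[k-l,k]$ with $a_i\le C_1(a_k^*/l+1)$. Applying (3.4) again, from $i$, we find

$$a_k\le C_1(a_i+l+1)\le\tfrac12a_k^*+C .$$

Hence $\sup_ka_k\le C(a_0+1)\le Ca_0$. Finally, $N(y,\rho_i)\le N(y-\rho_i,2\rho_i)+C\le Ca_i$ by (3.1), (B) and (A). $\square$

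**3.2. The smoothed Hopf–Lax function.** For $0<r\le r_0$ and $x\in\mathbb R$ let

$$F(z)=\phi_r(x+rz)-z^2,\qquad F^*=\sup F .$$

By (3.3a), $F(z)+z^2/2$ is bounded above if $r_0$ is small. Choose $\zeta$ with $F(\zeta)\ge F^*-1$, and put $\tau=\tau(r,x)=\max\{1,|\zeta|\}$. The next lemma shows that for large $\tau$ all near-maximizers of $F$ have the same sign and comparable size.

**Lemma 3.3.** *There is $K\ge2$ such that for $x\ge0$*

$$F(z)\le F^*-c(z^2+\tau^2)+C\qquad\text{for }z\notin[\tau/K,K\tau].\tag{3.5}$$

*Moreover, $N(x+r\zeta,\tau r)\le C\tau^2$ if $x+r\zeta\ge0$.*

*Proof.* We first show the following for every $x\in\mathbb R$. If $\vartheta\ge\max\{1,|z|\}$ and $F(z)\ge F^*-\vartheta^2$, then

$$F(z')\le F^*-z'^2/2\qquad\text{for }|z'|\ge K\vartheta.\tag{3.6}$$

By symmetry let $y=x+rz\ge0$. From $F(z+\vartheta)\le F(z)+\vartheta^2$ we get $\phi_r(y+\vartheta r)-\phi_r(y)\le4\vartheta^2$. By (3.3b), $N(y,\vartheta r)\le C\vartheta^2$. For $z=\zeta$ and $\vartheta=\tau$ this is the last assertion of the lemma. Now (3.3c), and (3.3d) with $\rho=\vartheta r$, give

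$$\phi_r(x+rz')-\phi_r(y)\le C\big(K^{p-2}+K^{-1}+r_0^2\big)z'^2\le z'^2/4$$

for large $K$ and small $r_0$, because $p<2$. Since $z^2\le z'^2/4$, (3.6) follows.

Let $x\ge0$. For $|z|\ge K\tau$, (3.5) follows from (3.6) applied at $\zeta$. For $z\le-\tau/K$, it follows from $F(z)\le F(0)+C-z^2/2$, which is a consequence of (3.3c).

Finally let $|z|<\tau/K$. If $\tau<K$, (3.5) is trivial. If $\tau\ge K$, then $F(z)<F^*-\tau^2/K^2$. Indeed, otherwise (3.6) with $\vartheta=\tau/K$ would give $F(\zeta)\le F^*-\tau^2/2<F^*-1$. $\square$

With $n=16K^4$ we define

$$h(r,x)=r\Big(\int_{\mathbb R}e^{F(z)/n}\,dz\Big)^{-n}.\tag{3.7}$$

**Proposition 3.4.** *We have $|rh_r|+|r^2\mathcal Lh|\le C\tau^2h$. There is $\tau_0\ge1$ such that*

$$-rh_r\asymp\tau^2h,\qquad r^2\mathcal Lh\asymp\tau^2h,\qquad|rh_x|\asymp\tau h\qquad\text{where }\tau\ge\tau_0.\tag{3.8}$$

*Furthermore,*

$$h(r,x)\le C_B\,r\,m_r(y)\qquad\text{if }|x-y|\le Br.\tag{3.9}$$

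*Proof.* Let $x\ge0$, and let $\langle\cdot\rangle$ denote the mean for the probability density proportional to $e^{F/n}$. Substitute $y=x+rz$ in (3.7) and differentiate under the integral. Using (3.2), we obtain

$$-\frac{rh_r}h=2\langle z^2\rangle+O(1),\qquad\frac{rh_x}h=-2\langle z\rangle,$$
$$\frac{r^2\mathcal Lh}h=4\langle z\rangle^2-\frac4n\big(\langle z^2\rangle-\langle z\rangle^2\big)+2-\frac{r^2}4 .$$

By (3.3c) and its mirror image, $\phi_r\ge\phi_r(y)-C$ on the interval of length $r$ that adjoins $y$ on the side away from the origin. This proves (3.9). It also shows that $F\ge F^*-C\tau$ on a unit interval adjoining $\zeta$. With (3.5) we conclude that

$$\big\langle(1+z^2)\,\mathbf 1_{\{z\notin[\tau/K,K\tau]\}}\big\rangle\le Ce^{(C\tau-c\tau^2)/n}.$$

Hence $\langle z^2\rangle\le C\tau^2$ always. For large $\tau$ we get $\langle z\rangle\ge\tau/(2K)$ and $\langle z^2\rangle\le2K^2\tau^2$. By the choice of $n$, it follows that $4\langle z\rangle^2-\frac4n\langle z^2\rangle\ge\tau^2/(2K^2)$. This proves (3.8). $\square$

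**3.3. The lowered tangents.** Let $r_k=2^{-k}r_0$. Let $Z_k$ be the set of all $y$ such that $N_\pm(|y|,r_j)\le\Lambda$ for every $j\ge k$. Here the sign is that of $y$, both signs are required at $y=0$, and $\Lambda$ is a large constant.

The sets $Z_k$ increase with $k$. They contain $[-\frac12,\frac12]$, by (A) for the opposite sign. They are bounded, since (B) and (C) give $N(y,r)\ge cr^p(y+2)^{2-p}$.

We choose finite sets $\{0\}\subset Y_0\subset Y_1\subset\cdots$ such that $Y_k$ is a maximal subset of $Z_k$ with mutual distances at least $4r_k$. Every point of $Z_k$ is then at distance less than $4r_k$ from $Y_k$. Consecutive elements of $Y_k\cup\{\pm\infty\}$ are called *neighbours of level $k$*.

**Lemma 3.5.** *For large $\Lambda$ the following hold.*

a) *If $x\ge0$, $r_k/2\le r\le2r_k$ and $\tau(r,x)<\tau_0$, then $Y_k$ meets $[x,x+Cr]$.*

b) *If $0\le y<y'\le\infty$ are neighbours of level $k$ and $r=r_k$, then*

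$$\phi_r(\xi')-\phi_r(\xi)\ge2(\xi'-\xi)/r-C\qquad\text{for real }\xi,\xi'\text{ with }y\le\xi\le\xi'\le y'.\tag{3.10}$$

*Proof.* a) Let $z\in[\tau_0,\tau_0+30]$. Then $\phi_r(x+rz)\le F^*+z^2$. By (3.3c), $\phi_r(x+rz)\ge\phi_r(x+r\zeta)-C\ge F^*-C$. So $\phi_{r_k}$ has bounded oscillation on an interval of length at least $15r_k$ in $[x,x+Cr]$. By (3.3b) and Lemma 3.2, a subinterval of length $14r_k$ lies in $Z_k$ if $\Lambda$ is large. That subinterval meets $Y_k$.

b) If $\xi\ge0$ and $\xi+r\notin Z_k$, then $N(\xi,r)\ge\Lambda/C$ by Lemma 3.2. For large $\Lambda$, (3.3b) gives $\phi_r(\xi+r)-\phi_r(\xi)\ge2$. Since $[y+4r,y'-4r]$ does not meet $Z_k$, this applies to all but boundedly many steps of length $r$ between $\xi$ and $\xi'$. For the remaining steps we use (3.3c). $\square$

We fix $\Lambda$. In the situation of b), summation gives

$$\int_{y_1}^{y'}e^{(\xi-y_1)/r}\mu(d\xi)+e^{(y'-y_1)/r}m_r(y')\le Cm_r(y_1)\qquad(y\le y_1\le y',\ y_1<\infty).\tag{3.11}$$

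Here and below, terms containing $m_r(\infty)$ are omitted. The next lemma bounds $h$ from below.

**Lemma 3.6.** *Let $0\le y\in Y_k$ and $r_k/2\le r\le2r_k$. Suppose that $|x-y|\le Br$, or that $0\le x<y$ and $(x,y)\cap Y_k=\emptyset$. Then*

$$h(r,x)\ge c_B\,r\,m_r(y)\,e^{|x-y|/r_k}.$$

*Proof.* By (3.7) it suffices to show that

$$F(z)\le\phi_r(y)-|x-y|/r_k+C_B-z^2/2\qquad\text{for all }z.\tag{3.12}$$

Put $\xi=x+rz$. Since $N(y,r_k)\le\Lambda$, (3.3c) and (3.3d) give

$$\phi_r(\xi)\le\phi_r(y)+C(1+|\xi-y|/r)^p+C|\xi-y|^2 .$$

As $p<2$ and $r_0$ is small, this proves (3.12) in the first case. It also does so in the second case when $\xi\ge y$, because then $\xi-y$ and $y-x$ are at most $rz$.

For $x\le\xi\le y$, (3.10) gives $\phi_r(\xi)\le\phi_r(y)-(y-x)/r_k+2z+C$. For $\xi<x$ we combine this bound at $\xi=x$ with (3.3c). Both imply (3.12). $\square$

For $y\in[-\infty,\infty]$ define the tangent

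$$g_y(x)=\int_{-\infty}^y\sinh\frac{x-\xi}2\,\mu(d\xi)+\int_y^\infty\sinh\frac{\xi-x}2\,\mu(d\xi).$$

Then $\mathcal Lg_y=0$ and $g_y\le u$, with equality at $x=y$. Also $g_{\pm\infty}(x)=\pm\sinh(x/2)$. With a small constant $\eta>0$ we set

$$\omega_k(y)=\eta\,r_km_{r_k}(y),\qquad\ell^k_y(x)=g_y(x)-\omega_k(y)\cosh\frac{x-y}2,\qquad\ell^k_{\pm\infty}=g_{\pm\infty},$$
$$e_k=\max\big\{\ell^k_y:\ y\in Y_k\cup\{\pm\infty\}\big\}.$$

Since $\omega_{k+1}\le\frac12\omega_k$, we have $u_0\le e_k\le e_{k+1}\le u$.

**Lemma 3.7.** *For small $\eta$ there is $\delta\in(0,1]$ with the following property. If $0\le y<y'\le\infty$ are neighbours of level $k$ and $r=r_k$, then*

$$\ell^k_{y'}(x)-\ell^k_y(x)=2\lambda\sinh\frac{x-b}2,\qquad\lambda\asymp m_r(y),\qquad y<b\le\min\{y+Cr,\ y'-\delta r\}.$$

*Proof.* Write $m=m_r(y)$. The difference is

$$D(x)=\int_y^{y'}2\sinh\frac{x-\xi}2\,\mu(d\xi)+\omega_k(y)\cosh\frac{x-y}2-\omega_k(y')\cosh\frac{x-y'}2 .$$

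From $N(y,r)\le\Lambda$ we get $D(y)\le(\eta-e^{-\Lambda})rm<0$. From (3.11) we get $D(y)\ge-Crm$. On $[y,y']$ all three terms are nondecreasing, and $D'\ge m$. If $y'<\infty$, then $y'-y\ge4r$ and (3.1) give, for small $\eta$,

$$D(y')\ge3rm+r\mu([y'-2r,y'-r])-\eta\,rm_r(y')\ge3rm .$$

So $D$ has a zero $b\in(y,y')$ with $b\le y+Cr$. By (3.11), $\lambda=D'(b)\le Cm$. Since $\mathcal LD=0$, the formula for $D$ follows. Finally, $D(y')\ge3rm$ forces $y'-b\ge\delta r$. $\square$

We fix $\eta$, and we call $b$ the *kink following $y$*. The kinks interlace with the points of $Y_k$. Hence $e_k=\ell^k_y$ between the two kinks adjacent to $y$, and we say that $y$ is *active* there. Beyond the outermost kinks, $\pm\infty$ is active and $e_k=u_0$. Moreover,

$$\mathcal Le_k=\sum\lambda\,\delta_b ,$$

where the sum runs over all kinks and $\delta_b$ is the Dirac mass at $b$.

**Lemma 3.8.** *Let $\Delta_k=e_{k+1}-e_k$. Then $\Delta_k\le Ch(r,\cdot)$ for $r_{k+1}\le r\le r_k$. After decreasing $\delta$, the following also holds. If $1\le B\le1/(4r_0)$, $0\le y\in Y_k$ and $b$ is the kink following $y$, then*

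$$\Delta_k\ge c_B\,r_km_{r_k}(y)\qquad\text{on }[b-Br_k,\ b+\delta r_k].\tag{3.13}$$

*Proof.* Let $x\ge0$, and let $y\ge0$ be active for $e_{k+1}$ at $x$. If $y=\infty$, then $\Delta_k(x)=0$. Otherwise let $y'\ge y$ be the first element of $Y_k\cup\{\infty\}$. By (3.11),

$$\Delta_k(x)\le g_y(x)-\ell^k_{y'}(x)\le\int_y^{y'}2\sinh\frac{|x-\xi|}2\,\mu(d\xi)+\omega_k(y')\cosh\frac{x-y'}2\le Cr_km_{r_k}(y)e^{|x-y|/r_k}.$$

By Lemma 3.7, either $y\le x\le y+Cr$, or $x<y$ and $(x,y)\cap Y_{k+1}=\emptyset$. So Lemma 3.6 at level $k+1$ gives the upper bound.

For (3.13), note that $\Delta_k\ge\frac12\omega_k(\tilde y)$ wherever a finite $\tilde y$ is active for $e_k$. At $x\in[b-Br_k,b)$ the active point satisfies $x-Cr_k\le\tilde y\le y$. For $x\ge0$ this follows from Lemma 3.7. For $-\frac14\le x<0$ it follows from $[-\frac12,\frac12]\subset Z_k$. By (3.3c), $\omega_k(\tilde y)\ge c_B\,\omega_k(y)$.

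On $[b,b+\delta r_k]$, Lemma 3.7 gives $e_k\le\ell^k_y+C\delta r_km_{r_k}(y)$. Hence $\Delta_k\ge\frac14\omega_k(y)$ there if $\delta$ is small. $\square$

**3.4. Construction of the price surface.** We now combine the two parts.

**Proposition 3.9.** *There is an admissible surface on $[0,1]$ from $u_0$ to $u$, with constants depending only on $L$ and $p$.*

*Proof. Step 1: smoothing the kinks.* By Lemmas 3.5 and 3.7 we can fix $B\ge1$ such that, in the situation of Lemma 3.5 a), there is $y\in Y_k$ whose following kink satisfies

$$x\le y<b\le x+Br_k/2.\tag{3.14}$$

For $0<\delta'\le\delta$ define $\theta$ by $3\theta(1/B+1/\delta')=1$, and let

$$\beta(z)=\theta\,(1+z/B)_+^3\quad(z\le0),\qquad\beta(z)=\theta\,(1-z/\delta')_+^3\quad(z\ge0).$$

Then $0\le\beta\le\delta'/3$, the derivative $\beta'$ jumps by $-1$ at $0$, and $\beta''\ge6\beta/B^2$ away from $0$. Let $\tilde e_k$ be obtained from $e_k$ by adding $\lambda r_k\beta((x-b)/r_k)$ for every positive kink, and the mirrored term for every negative kink.

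These terms cancel the Dirac masses. For $Br_0\le\frac14$, each positive kink contributes to $\mathcal L\tilde e_k$ the bounded function

$$\frac\lambda{r_k}\Big(\beta''-\frac{r_k^2}4\beta\Big)\Big(\frac{x-b}{r_k}\Big)\ \ge\ \frac\lambda{2r_k}\,\beta''\Big(\frac{x-b}{r_k}\Big)\ \ge0.\tag{3.15}$$

The supports overlap boundedly, because $Y_k$ is $4r_k$-separated. By (3.13) we can therefore fix $\delta'$ so small that $\tilde e_k-e_k\le\frac12\Delta_k$ for all $k$.

Let $r_{k+1}\le r\le r_k$ and $j\in\{k,k+1\}$. By Lemma 3.6, both $\tilde e_j-e_j$ and $r^2\mathcal L\tilde e_j$ lie between $0$ and $Ch(r,\cdot)$. With Lemma 3.8 this gives

$$\tfrac12\Delta_k\le\tilde e_{k+1}-\tilde e_k\le Ch(r,\cdot).$$

Where $\tau(r,x)<\tau_0$, we combine (3.14) and (3.9) with (3.13) and (3.15). This yields $\Delta_k\ge ch$ and $r^2\mathcal L\tilde e_j\ge ch$ there.

*Step 2: times close to maturity.* Let $e(r,\cdot)$ be the interpolation with $e(r_k,\cdot)=\tilde e_k$ that is piecewise affine in $r$. By Step 1, $-re_r$ and $r^2\mathcal Le$ lie in $[0,Ch]$ a.e., and in $[ch,Ch]$ where $\tau<\tau_0$. Put

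$$U=e+\varepsilon h .$$

Where $\tau\ge\tau_0$, (3.8) supplies the lower bounds that $e$ lacks. Where $\tau<\tau_0$, the contribution of $\varepsilon h$ to both quantities is $O(\varepsilon h)$ by Proposition 3.4. So for a small constant $\varepsilon>0$,

$$-rU_r\asymp\tau^2h\asymp r^2\mathcal LU\qquad\text{a.e. in }(0,r_0)\times\mathbb R.\tag{3.16}$$

The second relation also holds for a.e. $x$ at $r=r_0$.

The set $\bigcup_kY_k$ is dense. Otherwise (3.10) would give $\phi_{r_k}(\xi)\ge c/r_k-C$ for some fixed $\xi$ and all $k$, contradicting (3.3a). Hence $e_k\to u$ pointwise. Since $\tilde e_k-e_k\le Cr_k$ and $h\le Cr$, we have $U(r,\cdot)\to u$ as $r\to0$. The convergence is monotone by (3.16), and therefore locally uniform.

Thus $u_0\le U\le u$, and every $U(r,\cdot)$ is a smile. In the time variable $t=-r^2$, (3.16) says that $U$ is an admissible surface from $U(r_0,\cdot)$ to $u$.

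*Step 3: the initial period.* We now fix $r_0$, and constants may depend on it. We claim that $\tau(r_0,x)\asymp1+|x|$. The upper bound follows from $-1\le F(\zeta)\le C(1+x^2)-\zeta^2/2$.

For the lower bound we may assume $x>0$ and $\tau r_0\le x/2$. Then $y=x+r_0\zeta\ge x/2$. By (C), (B) and Lemma 3.3,

$$(y+2)^2\le C\big((y+2)/\tau\big)^p\tau^2 ,$$

so $\tau\ge cx$, and the claim is proved.

Let $v=U(r_0,\cdot)-u_0$. Then $v\asymp h(r_0,\cdot)$, and $v=\varepsilon h(r_0,\cdot)$ for $|x|\ge C$. The derivative $v'$ jumps by $-1$ at $0$. Elsewhere $\mathcal Lv\asymp(1+x^2)v$ by (3.16). So $v$ is convex on each half-line and tends to zero, which gives $xv'\le0$ and $|v'|\le1$. With (3.8) we obtain $v-xv'\asymp(1+x^2)v$.

We finish with a self-similar interpolation, in the spirit of [19]:

$$\hat u(t,x)=u_0(x)+\sqrt t\,v(z),\qquad z=x/\sqrt t,\quad0<t\le1 .$$

The jumps of the derivatives at $x=0$ cancel, and

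$$\hat u_t=\frac{v(z)-zv'(z)}{2\sqrt t},\qquad\mathcal L\hat u=\frac{(\mathcal Lv)(z)+\frac14(1-t)v(z)}{\sqrt t}.$$

Both are comparable to $t^{-1/2}(1+z^2)v(z)$. So $\hat u$ is an admissible surface from $u_0$ to $U(r_0,\cdot)$. We join it to $U$ and rescale time. $\square$

*Proof of Theorem 2.4.* Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 2.9. If (iii) holds, we rescale the surface of Proposition 3.9 to $[0,T]$ and apply Lemma 2.3. $\square$

## 4. SEVERAL MATURITIES

The proof of Theorem 2.6 requires control of the implied variance in time that is uniform in the strike. The next lemma provides it. Related results are the tail-wing asymptotics in [4] and the Hölder estimates for Hamilton–Jacobi equations in [6].

**Lemma 4.1.** *Let $w(t,x)$ be the implied total variance of an admissible model on $[0,T]$, and let $v(t,x)=u(t,x)-u_0(x)$ be its time value. Then $t\mapsto w(t,\cdot)$ is continuous in the supremum norm. For $0\le t_1<t_2\le T$,*

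$$\inf_x\big(w(t_2,x)-w(t_1,x)\big)>0,\qquad\sup_x\frac{v(t_1,x)}{v(t_2,x)}<1.\tag{4.1}$$

*Proof.* Call prices lie between the Black–Scholes prices for the two volatility bounds [14], that is, $\sigma_{\min}^2t\le w\le\sigma_{\max}^2t$. This settles all assertions at time zero. The second inequality in (4.1) follows from the first by (2.1), since $e^{-x^2/(2s)}$ is nondecreasing in $s$.

The function $w$ is continuous, and it is strictly increasing in $t$ by (2.5) and Jensen's inequality. By compactness and symmetry it therefore remains to study $x\to+\infty$, with $t\in[t_0,T]$ and $t_0>0$. By Theorem 2.4 and a rescaling of time, the measures $\mu_t$ satisfy (A)–(C) with common constants. All error terms below are uniform in $t$.

Put $f(t,x)=-\log\mathbb Q(X_t\ge x)$. By (3.3a) there is $A>1$ with $\int_{Ax}^\infty e^\xi\mu_t(d\xi)\le\mu_t([x,x+1])$ for large $x$. With (2.3) and (3.1) this gives $f(t,x)=-\log\mu_t([x,x+\rho])+O(\log x)$ for all $\rho\ge1$. Hence

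$$f(t,x)-f(t,x-\rho)=N(x-\rho,\rho)+O(\log x)\qquad(1\le\rho\le x/3).$$

For fixed $\eta\in(0,\frac13]$ we deduce that

$$c\,\eta^px^2-o(x^2)\le f(t,x)-f(t,(1-\eta)x)\le\frac{Cx^2}{|\log\eta|}+o(x^2).\tag{4.2}$$

The lower bound comes from (B) and (C). For the upper bound, apply (3.4) with $y=x$ and $r=x/3$ to the indices with $\rho_i\ge\eta x$, and use $a_0\le Cx^2$ and the monotonicity of $f$ in $x$.

Next, $v(t,x)=\int_x^\infty2\sinh\frac{\xi-x}2\,\mu_t(d\xi)$ lies between $\mu_t([x+1,\infty))$ and $2e^{Ax}\mu_t([x,\infty))$. By (4.2), $f(t,x+1)=f(t,x)+o(x^2)$. So (2.1) yields

$$f(t,x)=\frac{x^2}{2w(t,x)}+o(x^2).\tag{4.3}$$

Let $s=t_2-t_1$. From (2.4) and (2.5) we get

$$\min\Big\{f(t_1,(1-\eta)x),\frac{\eta^2x^2}{\alpha s}\Big\}-\log3\ \le\ f(t_2,x)\ \le\ f(t_1,(1-\eta)x)+\frac{\alpha(\eta x+1)^2}s+C .$$

The right inequality and (4.2) give

$$f(t_1,x)-f(t_2,x)\ge(c\eta^p-\alpha\eta^2/s)x^2-o(x^2).$$

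The coefficient is positive for small $\eta$, because $p<2$. With (4.3) this proves (4.1).

Since $f\le Cx^2$, the left inequality and (4.2) give $f(t_1,x)-f(t_2,x)\le Cx^2/|\log\eta|+o(x^2)$ whenever $s\le c\eta^2$. With (4.3) this proves the continuity. $\square$

*Proof of Theorem 2.6.* Necessity follows from Theorem 2.4 and Lemma 4.1. For sufficiency, by Proposition 3.9 and Lemma 2.3, it is enough to join two consecutive smiles, say $V_1$ and $V_2$, by an admissible surface on $[0,1]$.

Let $u^2$ be the surface from $u_0$ to $V_2$ given by Proposition 3.9. Let $u^1$ be the evolution of $V_1$ under a small constant volatility. Lemma 4.1 applies to the model of $u^2$. It also applies to a model attaining $V_1$ and continued with constant volatility. Hence, by (2.2), we can choose that volatility and $\varepsilon\in(0,\frac18)$ so small that

$$u^2\le u^1\quad\text{for }t\le4\varepsilon,\qquad u^1\le u^2\quad\text{for }t\ge1-4\varepsilon .$$

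With $\psi(t)=\min\{\varepsilon,\,t/2,\,(1-t)/2\}$ put

$$\bar u^i(t,\cdot)=\int_0^1u^i(t+\vartheta\psi(t),\cdot)\,d\vartheta .$$

These surfaces are admissible and have the same end points as $u^i$. For $2\varepsilon<t<1-2\varepsilon$,

$$\bar u^i_t=\frac{u^i(t+\varepsilon,\cdot)-u^i(t,\cdot)}\varepsilon\ge c\,(\bar u^i-u_0).\tag{4.4}$$

Here we used (4.1) and the fact that $[t,t+\varepsilon]$ contains one of finitely many fixed intervals of length $\varepsilon/2$.

Let $\chi$ be continuous, increasing linearly from $0$ to $\chi_0\le\frac12$ on $I_1=[2\varepsilon,3\varepsilon]$ and from $\chi_0$ to $1$ on $I_2=[1-3\varepsilon,1-2\varepsilon]$, and constant otherwise. The family of smiles $u=(1-\chi)\bar u^1+\chi\bar u^2$ joins $V_1$ to $V_2$, and

$$u_t=\big[(1-\chi)\bar u^1_t+\chi\bar u^2_t\big]+\chi'\,(\bar u^2-\bar u^1).$$

The bracket is comparable to $\mathcal Lu$. On $I_1$, by (4.4), the last term lies in $[-\frac14\bar u^1_t,0]$ if $\chi_0>0$ is small. On $I_2$ it lies in $[0,C\bar u^2_t]$, and $\chi\ge\chi_0$. So $u_t\asymp\mathcal Lu$ throughout. $\square$

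## 5. APPLICATIONS AND EXAMPLES

In practice, prices are matched on a bounded range of strikes. In that case only the doubling property remains of (iii).

**Corollary 5.1.** *Let $V$ be a strictly convex smile, $T>0$ and $-\infty<x_1<x_2<\infty$. Some admissible local volatility model reproduces $V(E)$ at time $T$ for all $E\in[e^{x_1},e^{x_2}]$ if and only if there is a constant $D$ with*

$$\mu(I)\le D\,\mu(J)\qquad\text{for all adjacent open intervals }I,J\subset(x_1,x_2)\text{ of equal length}.\tag{5.1}$$

*Proof.* The prices determine $\mu$ on $(x_1,x_2)$, so necessity follows from (2.3) and (2.7).

For sufficiency we may change $\mu$ on $[x_2,\infty)$ and on $(-\infty,x_1]$, provided that the integrals of $e^{\pm x/2}$ over each of these sets are kept. On the right we start with the density $\mu((x_2-t,x_2))/t$ at the point $x_2+t$, for $0<t<x_2-x_1$, and with the density $e^{-x^2}$ beyond. By (5.1), the masses $\mu((x_2-2^{-j}t,x_2))$ decrease in $j$ with ratios bounded away from $0$ and $1$. So the new mass of $(x_2,x_2+t)$ is comparable to $\mu((x_2-t,x_2))$, and the doubling property extends across $x_2$.

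By strict convexity, the ratio of the two prescribed integrals is $e^{x^*}$ for some $x^*>x_2$. We can therefore match both integrals by multiplying the new density by one positive constant on $(x_2,x^*)$ and another on $(x^*,\infty)$. We proceed in the same way on the left.

The resulting measure is doubling on bounded intervals, and its density is $\asymp e^{-x^2}$ for $|x|\ge x_0$, say. For $x\ge x_0$ we have $N_\pm\asymp1+r(x+r)$. For $-1\le x\le x_0$, $N_\pm$ is bounded away from zero, and it is bounded when $r\le x_0+2$. So (iii) holds with $p=1$, and Theorem 2.4 applies. $\square$

Singular doubling measures exist [5], so Corollary 5.1 produces singular marginals. Particular examples, even with continuous coefficients, were constructed in [15]. The next example shows that local doubling and Gaussian tails do not suffice when all strikes have to be matched.

**Example 5.2.** For $\kappa\ge0$ let

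$$\mu(dx)=c_\kappa\,e^{-\varphi(|x|)}\,dx,\qquad\varphi(x)=\int_0^x\xi\,|\sin\xi|^\kappa\,d\xi,$$

where $c_\kappa$ is chosen so that $\int\cosh(x/2)\,d\mu=1$. Then $\varphi(x)=c\,x^2+O(x)$ with $c>0$. So the density lies between multiples of two Gaussians, and the implied volatility is bounded and bounded away from zero.

Comparing the density at $\xi$ and at $\xi+r$, we find for $x\ge1$ and $r\le x+2$ that

$$N_\pm(x,r)\asymp1+xr\min\{1,\ r+\operatorname{dist}(x,\pi\mathbb Z)\}^\kappa .$$

For $|x|\le1$ and $r\le3$ we have $N_\pm\asymp1$. Conditions (A) and (C) hold for every $\kappa$, and the inequality in (B) holds with the exponent $1+\kappa$. No smaller exponent works, as one sees by taking $x\in\pi\mathbb N$ large, $r=x^{-1/(1+\kappa)}$ and $R=1$.

Hence this smile is attained by an admissible model if and only if $\kappa<1$. Every exponent $p\in[1,2)$ is needed in Theorem 2.4, and $p=2$ cannot be allowed. For $\kappa=2$ the density is positive, unimodal and real analytic, and yet no volatility satisfying (1.2) reproduces the prices.

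**Remark 5.3.** Fix $T$ and the bounds in (1.2). The attainable measures satisfy (A)–(C) with common constants, and they are uniformly locally doubling by (2.7). If their smiles converge pointwise to a smile, the limiting measure therefore has no atoms, the masses of intervals converge, and (iii) passes to the limit. So a smile that violates (iii) cannot even be approximated pointwise at all strikes within fixed bounds. For such data, a least-squares residual taken over all strikes stays bounded away from zero, whatever regularization or optimization method is used.
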